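\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\wst}{\mathcal{P}^1(M)}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sticky Sets of Separable Finite-Dimensional Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fr\'echet means can stick to the singular strata of open books, cones and phylogenetic tree spaces. We determine all closed sets on which Wasserstein or perturbation stickiness can occur in an arbitrary separable Hadamard space of finite dimension. If geodesics extend, these are the sets that contain, for some $k$, a bi-Lipschitz $k$-ball along which no tangent cone splits off $\RR^{k+1}$. In general, the points of the ball must also be means of fully supported distributions. An open and dense set of distributions sticks to such balls. We then show that topological singularities force stickiness: if the space is locally compact and geodesically complete but not a manifold, a nonempty open set of distributions sticks to its non-manifold points. No stratification or polyhedral structure is assumed.
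\end{abstract}

\section{Introduction}

Hadamard spaces, the complete geodesic spaces of global non-positive curvature, serve as sample spaces for many kinds of non-Euclidean data. A prominent example is the Billera-Holmes-Vogtmann (BHV) space of phylogenetic trees \cite{bhv}. Let $(M,d)$ be a separable Hadamard space with a base point $o$, and let $\wst$ be the space of Borel probability distributions with finite first moment, equipped with the Wasserstein distance $W_1$. Every $P\in\wst$ has a unique \emph{Fr\'echet mean} $b(P)$, which minimizes
\begin{align}\label{eq:frechet}
F_P(x)=\frac12\int_M\big(d^2(x,y)-d^2(o,y)\big)\diff P(y),
\end{align}
see \cite{sturm}. At a singularity it can happen that all distributions near $P$, and hence all large samples from $P$, have their means in one lower-dimensional set. This \emph{stickiness} was found on open books \cite{openbook}, on planar cones \cite{kale}, and on BHV and other orthant spaces \cite{bardenle}.

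Lammers, Tran Van, Nye and Huckemann \cite{types} proved that a distribution with mean on a BHV stratum is Wasserstein sticky there if and only if it is perturbation sticky, and if and only if its \emph{degrees of stickiness}, the derivatives of $F_P$ perpendicular to the stratum, are positive. In \cite{flavors}, stickiness at a point is studied in general CAT$(\kappa)$ spaces and is excluded on smooth manifolds under curvature bounds. Limit theorems on smoothly stratified spaces are given in \cite{mmt}. In these works the point or the strata are given in advance, and stickiness is decided by a condition on the distribution. This leaves two questions about the space itself. To which sets can Fr\'echet means stick? And when is stickiness unavoidable? A general Hadamard space offers no strata to start from: even a locally compact, geodesically complete one of dimension two need not be triangulable, see \cite{kleiner,ln2}.

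In this paper, we address both questions for all separable Hadamard spaces of finite dimension. Call a point \emph{balanced} if it is the mean of a distribution with full support; if geodesics extend, every point is balanced. Let $M_k$ be the set of balanced points whose tangent cone has no factor $\RR^{k+1}$. We prove the following.
\begin{itemize}
\item A closed set $S$ carries a Wasserstein sticky distribution, or equivalently a perturbation sticky one, if and only if $S\cap M_k$ has topological dimension $k$ for some $k$ (Theorem \ref{thm:main}).
\item For an open and dense set of distributions, the means of all nearby distributions lie on a bi-Lipschitz $k$-ball in $M_k$, for some $k$. For a residual set, $k$ is the dimension of the Euclidean factor of the tangent cone at the mean, and the degrees of stickiness are uniformly positive (Theorem \ref{thm:generic}).
\item If $M$ is locally compact and geodesically complete, then near every non-manifold point some distribution sticks to the set of non-manifold points. Among these spaces, only topological manifolds can be free of stickiness on nowhere dense sets (Theorem \ref{thm:top}).
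\end{itemize}
As an application, on geodesically complete spaces, the means of large samples from a fully supported positive density hit every Borel subset of $M_k$ of positive $k$-dimensional measure with positive probability (Theorem \ref{thm:sample}).

The main tool is the locus of the means of all mixtures of $k+1$ distributions. For point masses, these loci are Kleiner's barycentric simplices \cite{kleiner}, which were used as principal components in \cite{nye}. We show that $M_k$ consists of the points that stay on such a locus when the distributions are perturbed. It follows that $M_k$ is countably $k$-rectifiable (Theorem \ref{thm:pieces}). For locally compact, geodesically complete spaces, this rectifiability is due to Lytchak and Nagano \cite[Theorem 1.6]{ln1}, by a different method. Their recognition theorems for manifolds \cite{ln2} enter the proof of Theorem \ref{thm:top}. Theorem \ref{thm:generic} has an analogue in semialgebraic convex optimization \cite{bdl}.

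\section{Hadamard Spaces and Their Tangent Cones}

\emph{Throughout, $M$ is a separable Hadamard space of finite topological dimension $q$.} For background we refer to \cite{bridson,sturm}. The geodesic from $x$ to $y$ is $\gamma_{x,y}:[0,1]\to M$, and $B_\epsilon(x)$ is the open ball. The space is \emph{geodesically complete} if every non-constant geodesic extends to a line.

The space $\wst$ is complete and separable \cite[Theorem 6.18]{villani}. Its fully supported members form a dense $G_\delta$ set, because $\{P:P(O)>0\}$ is open and dense for each nonempty open $O\subset M$. We also use the space $\cM\cong(0,\infty)\times\wst$ of nonzero finite measures with finite first moment. Formula (\ref{eq:frechet}) defines $F_Q$ and $b(Q)$ for $Q\in\cM$. Then $F_Q$ is linear in $Q$, and $b(Q)$ does not change when $Q$ is rescaled. By \cite[Theorem 6.3]{sturm} and the quadruple inequality \cite[Proposition 2.4]{sturm},
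\begin{align}\label{eq:lip}
d(b(P),b(Q))\le W_1(P,Q),\qquad \Lip(F_P-F_Q)\le W_1(P,Q)
\end{align}
for $P,Q\in\wst$.

The tangent cone $T_x$ is the Euclidean cone over the completed space of directions $\Sigma_x$. The map $\log_x:M\to T_x$ is $1$-Lipschitz, and the positive multiples of its values are dense. Thus $T_x$ is a separable Hadamard space, and its dimension is at most $q$ by \cite{kleiner}. Put $\ip uv=|u||v|\cos\angle(u,v)$. For a unit vector $u$, the function $-\ip u\cdot$ is the Busemann function of the ray through $u$. Hence $\ip u\cdot$ is concave, positively homogeneous and $|u|$-Lipschitz for every $u$. Finite dimension enters through the following form of Jung's inequality.

\begin{theorem}[Theorem 1.3 in \cite{cl}]\label{thm:jung}
In a CAT$(0)$ space of dimension at most $q\ge1$, every set of finite diameter $s$ has circumradius at most $s\sqrt{q/(2q+2)}$.
\end{theorem}

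The directional derivatives of the Fr\'echet function are \cite{flavors}
\begin{align}\label{eq:der}
\nabla_vF_Q(x)=-\int_M\ip v{\log_xy}\diff Q(y),\qquad v\in T_x .
\end{align}
By convexity, $F_Q(z)-F_Q(x)\ge\nabla_{\log_xz}F_Q(x)$, and $b(Q)=x$ if and only if all derivatives at $x$ are nonnegative.

\begin{definition}
The \emph{rank} $\rk x$ of $x\in M$ is the largest $k$ such that $T_x$ splits as a product of $\RR^k$ and a cone. The point $x$ is \emph{balanced} if $x=b(P)$ for some $P\in\wst$ with full support. We set
$$M_k=\{x\in M: x\mbox{ is balanced and }\rk x\le k\}.$$
A \emph{local stratum of dimension $k\ge 0$} is a subset of $M_k$ that is bi-Lipschitz homeomorphic to an open ball of $\RR^k$. For $k=0$ it is a single point.
\end{definition}

If $M$ is geodesically complete, every point $x$ is balanced. To see this, take a dense sequence $(y_j)$, choose $y_j'$ such that $x$ is the midpoint of $y_j$ and $y_j'$, and give $y_j$ and $y_j'$ the same rapidly decreasing weights.

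\begin{example}
In a BHV space, the rank of a tree $x$ is its number $j$ of splits, so small balls in the usual strata are local strata. Indeed, $T_x$ is a product of $\RR^j$ and smaller BHV spaces \cite[Theorem 3.7]{lnh}, so it consists of $2^j$ times an odd number of top-dimensional orthants. At a vector outside $\RR^j$, the corresponding number for the tangent cone of $T_x$ is divisible by $2^{j+1}$. Comparing volumes, that cone is not isometric to $T_x$, so the vector lies in no Euclidean factor.
\end{example}

For each $x$ we fix a splitting $T_x=L_x\times C_x$ with $L_x\cong\RR^{\rk x}$, and regard both factors as subsets of $T_x$. The unit vectors of $C_x$ form the set $\Sigma_x^\perp$ of \emph{perpendicular directions}. Let $m_x(Q)\in L_x$ be the $Q$-integral of the $L_x$-component of $\log_x$. Then $\nabla_{(l,c)}F_Q(x)=-\ip l{m_x(Q)}+\nabla_cF_Q(x)$, and therefore
\begin{align}\label{eq:crit}
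b(Q)=x\iff m_x(Q)=0\ \mbox{ and }\ \nabla_\sigma F_Q(x)\ge0\mbox{ for all }\sigma\in\Sigma_x^\perp .
\end{align}
Both $m_x(Q)$ and $\nabla_\sigma F_Q(x)$ are $1$-Lipschitz in $Q\in\wst$. Following \cite{types}, we call the numbers $\nabla_\sigma F_Q(x)$, $\sigma\in\Sigma_x^\perp$, \emph{degrees of stickiness}.

\section{Prescribing the Degrees of Stickiness}

At a balanced point, all degrees of stickiness can be made uniformly positive at once. Note that $\Sigma_x^\perp$ need not be compact. The passage from an affine limit function to a splitting in the proof is in the spirit of \cite{ab} and \cite[Section 4]{cl}.

\begin{proposition}\label{prop:degree}
Let $P\in\wst$ have full support and mean $x$, and let $a\in L_x$. There is a bounded Borel function $f\ge0$ with bounded support such that
$$m_x(fP)=a\quad\mbox{and}\quad\nabla_\sigma F_{fP}(x)\ge1\ \mbox{ for all }\sigma\in\Sigma_x^\perp .$$
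\end{proposition}

\begin{proof}
For a positively homogeneous Lipschitz function $g$ on $T_x$, write $E(g)=\int g\circ\log_x\diff P$. Since $P$ has full support,
\begin{align}\label{eq:vanish}
g\ge0\mbox{ and }E(g)\le0\quad\implies\quad g=0 .
\end{align}
Since $b(P)=x$, we have $E(\ip v\cdot)\le0$ for all $v\in T_x$.

\emph{Step 1. There are finitely many $u_j\in C_x$ with $\sum_j\ip\sigma{u_j}\le-2$ for all $\sigma\in\Sigma_x^\perp$.}
We may assume $\Sigma_x^\perp\ne\emptyset$. Let $\cK$ be the closure of $\{\ip\sigma\cdot:\sigma\in\Sigma_x^\perp\}$ under pointwise convergence on $T_x$. It is compact and metrizable. Its members $h$ are concave, positively homogeneous and $1$-Lipschitz, and they depend only on the $C_x$-component. By dominated convergence, $E(h)\le0$.

Let $(u_j)$ be dense in $C_x$. For $n\in\NN$, consider the compact convex set of all vectors $\big(\int h(u_j)\diff\pi(h)\big)_{j\le n}$, where $\pi$ is a probability measure on $\cK$. If it misses $[0,\infty)^n$ for some $n$, strict separation gives $\lambda_j\ge0$ with $\sum_{j\le n}\lambda_jh(u_j)\le-2$ on $\cK$. The vectors $\lambda_ju_j$ then prove the claim.

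Suppose that this happens for no $n$. By compactness there is $\pi$ such that $g=\int h\diff\pi(h)$ is nonnegative at every $u_j$, and hence everywhere. By Fubini's theorem $E(g)\le0$, so $g=0$ by (\ref{eq:vanish}). Consequently, $\pi$-almost every $h$ satisfies $E(h)=0$ and has equality in the midpoint concavity inequality for all pairs $u_i,u_j$. Fix such an $h$. By continuity it is affine along all geodesics.

We show that $h=0$. The strongly convex function $\frac12|u|^2-h(u)$ has a minimizer $v\in T_x$, and for all $u$,
$$\tfrac12|u|^2-h(u)\ge\tfrac12|v|^2-h(v)+\tfrac12d^2(u,v).$$
This says $h(u)\le\ip vu+h(v)-|v|^2$. Replacing $u$ by $su$ and letting $s\to\infty$ gives $h\le\ip v\cdot$. As $E(\ip v\cdot-h)\le0$, (\ref{eq:vanish}) yields $h=\ip v\cdot$. In the same way, $-h=\ip{v'}\cdot$ for some $v'$. Both $v$ and $v'$ lie in $C_x$, because $h$ vanishes on $L_x$, and $|v|=|v'|=\Lip h$.

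Assume $h\ne0$. Then $h$ increases at rate $\Lip h$ along every ray asymptotic to $v$, and decreases at this rate along every ray asymptotic to $v'$. So the two rays from any point of $C_x$ form a line, and all these lines are parallel. By \cite[Theorem II.2.14]{bridson}, $C_x$ is the product of $\RR$ and its subcone $\{h=0\}$. This contradicts the definition of the rank.

Hence $0\in\cK$, that is, there are $\sigma_j\in\Sigma_x^\perp$ with $\ip{\sigma_j}u\to0$ for all $u\in T_x$. Passing to a subsequence, we have $|\ip{\sigma_i}{\sigma_j}|\le1/(2q)$ for $i\ne j$. The set $\{\sigma_j\}$ then has squared diameter at most $2+1/q$. Its circumradius is at least $1$, since $d^2(u,\sigma_j)\to1+|u|^2$ for every $u$. This contradicts Theorem \ref{thm:jung} and completes Step 1.

\emph{Step 2.} The functions $v\mapsto\nabla_vF_{fP}(x)$, with $f\geq 0$ bounded and of bounded support, form a convex cone. Let $\Gamma$ be its closure under uniform convergence on $\Sigma_x$. Taking $f=s\mathbf 1_{B_\epsilon(y)}/P(B_\epsilon(y))$ and letting $\epsilon\to0$ shows that $-\ip\cdot{s\log_xy}\in\Gamma$ for all $s>0$ and $y\in M$. By density, $-\ip\cdot u\in\Gamma$ for all $u\in T_x$. Thus, for every $a'\in L_x$, the function
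$$(l,c)\mapsto-\ip l{a'}-\sum\nolimits_j\ip c{u_j}$$
belongs to $\Gamma$. So there are $f$ for which all degrees of stickiness are at least $1$ and $m_x(fP)$ is arbitrarily close to $a'$. Apply this to the vertices $a'$ of a simplex in $L_x$ with $a$ in its interior. A convex combination of the resulting functions $f$ has $m_x(fP)=a$. \qed
\end{proof}

\section{Loci of Fr\'echet Means}

Let $\Delta_k=\{w\in[0,\infty)^k:\sum_i w_i\le1\}$ and $w_0=1-\sum_{i=1}^kw_i$. For a tuple $\bP=(P_0,\dots,P_k)\in\wst^{k+1}$, define
$$\bP_w=\sum_{i=0}^kw_iP_i,\qquad\Lambda(\bP)=\{b(\bP_w):w\in\Delta_k\},\qquad\varphi_\bP=(F_{P_i}-F_{P_0})_{i=1}^k .$$
By (\ref{eq:lip}), the \emph{locus} $\Lambda(\bP)$ is a Lipschitz image of $\Delta_k$. Also by (\ref{eq:lip}), $\varphi_\bP:M\to\RR^k$ is Lipschitz and depends continuously on $\bP$, uniformly on bounded sets. For $k=0$, the simplex $\Delta_0=\RR^0$ is a point and its own interior.

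\begin{lemma}\label{lem:mono}
Let $Q\in\cM\cup\{0\}$ and $s>0$. If $x=b(Q+s\bP_w)$ and $x'=b(Q+s\bP_{w'})$ are distinct, then
$$(w'-w)\cdot\big(\varphi_\bP(x')-\varphi_\bP(x)\big)<0 .$$
In particular, $\varphi_\bP$ is injective on $\Lambda(\bP)$.
\end{lemma}

\begin{proof}
The Fr\'echet function of $Q+s\bP_w$ is $G_w=F_Q+sF_{P_0}+s\,w\cdot\varphi_\bP$. Add the inequalities $G_w(x)<G_w(x')$ and $G_{w'}(x')<G_{w'}(x)$. \qed
\end{proof}

For each $k$, fix a countable base of $\wst^{k+1}$ consisting of nonempty open sets. For $j\in\NN$, let $E_j$ be the closed set of all $x\in M$ such that
$$\sup_{z\in B_j(o)}\big(d^2(x',z)-d^2(x,z)\big)\ge\frac{d(x,x')}j\quad\mbox{for all }x'\in M.$$

\begin{definition}
A \emph{piece of order $k$} is a set
$$A=E_j\cap\bigcap_{\bP\in\cU}\Lambda(\bP),$$
where $j\in\NN$ and $\cU$ belongs to the base of $\wst^{k+1}$.
\end{definition}

There are countably many pieces, and each is compact. Whenever a piece is given, $\cU$ and $j$ denote its data, $\bP$ is a fixed member of $\cU$, and $\varphi=\varphi_\bP$.

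\begin{theorem}\label{thm:pieces}
Let $k\ge0$.
\begin{enumerate}
\item On a piece $A$ of order $k$, the map $\varphi:A\to\RR^k$ is a bi-Lipschitz embedding.
\item A piece $A$ of order $k$ lies in $M_k$. If $x\in A$ has rank $k$, then $m_x(P_0),\dots,m_x(P_k)$ are the vertices of a simplex in $L_x$ with $0$ in its interior.
\item Every balanced point of rank $k$ lies in a piece of order $k$.
\end{enumerate}
Consequently, $M_k$ is the union of the pieces of order at most $k$. In particular, it is a countable union of compact sets that embed bi-Lipschitz into $\RR^k$.
\end{theorem}

\begin{proof}
Write $\bP^z=((1-\epsilon)P_i+\epsilon\delta_z)_{i=0}^k$. For small $\epsilon>0$ this tuple lies in $\cU$, uniformly for $z$ in a bounded set.

1. Fix such an $\epsilon$ for $B_j(o)$. Let $x,x'\in A$ and $z\in B_j(o)$, and write $[G]=G(x')-G(x)$. There are $w,w'$ with $x=b(\bP_w)$ and $x'=b(\bP^z_{w'})$, so
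$$[F_{P_0}]+w\cdot[\varphi]\ge0,\qquad(1-\epsilon)\big([F_{P_0}]+w'\cdot[\varphi]\big)+\tfrac\epsilon2[d^2(\cdot,z)]\le0 .$$
Hence $\frac\epsilon2[d^2(\cdot,z)]\le(1-\epsilon)(w-w')\cdot[\varphi]\le2|[\varphi]|$. Taking the supremum over $z$ and using $x\in E_j$ gives $d(x,x')\le(4j/\epsilon)|\varphi(x')-\varphi(x)|$.

2. Let $x\in A$. Since $\cU$ contains a tuple of fully supported distributions, $x$ is balanced. Suppose that $0$ is not in the interior of the convex hull of the $m_x(P_i)$ in $L_x$. Then some $l\in L_x\setminus\{0\}$ has $\ip l{m_x(P_i)}\ge0$ for all $i$. Choose $z$ with $\ip l{\log_xz}>0$. Then $\ip l{m_x(\bP^z_w)}>0$ for all $w$, so $x\notin\Lambda(\bP^z)$ by (\ref{eq:crit}). For small $\epsilon$ this is a contradiction. Thus $0$ is interior to the convex hull of $k+1$ points, which proves both claims.

3. Let $x$ be balanced of rank $k$, and let $a_0,\dots,a_k$ be the vertices of a simplex in $L_x$ with $0$ in its interior. Apply Proposition \ref{prop:degree} to each $a_i$. Adding mass at $x$ changes no derivative at $x$, so we can give the $k+1$ measures a common total mass $1/\kappa>0$. After normalizing, we obtain $R_0,\dots,R_k\in\wst$ of bounded support with
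$$m_x(R_i)=\kappa a_i,\qquad\nabla_\sigma F_{R_i}(x)\ge\kappa\ \mbox{ for all }\sigma\in\Sigma_x^\perp .$$
For every tuple $\bQ$ near $(R_0,\dots,R_k)$, the convex hull of the $m_x(Q_i)$ still contains $0$, and all degrees of stickiness at $x$ are still positive. So $x\in\Lambda(\bQ)$ by (\ref{eq:crit}).

Moreover, there is $\eta>0$ with $\max_i\nabla_vF_{R_i}(x)\ge\eta|v|$ for all $v\in T_x$. Hence $\max_i(F_{R_i}(x')-F_{R_i}(x))\ge\eta\,d(x,x')$ for all $x'$. As the supports are bounded, $x\in E_j$ for large $j$. \qed
\end{proof}

The next lemma shows that a mean of rank $k$ is always free to move in $k$ dimensions.

\begin{lemma}\label{lem:open}
Let $x$ be a point of rank $k\ge1$ in a piece of order $k$. Let $Q\in\cM$ have mean $x$, and let $s>0$. Then the map
$$\Delta_k\to\RR^k,\qquad w\mapsto\varphi\big(b(Q+s\bP_w)\big),$$
has nonzero Brouwer degree at $\varphi(x)$. In particular, its image is a neighborhood of $\varphi(x)$.
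\end{lemma}

\begin{proof}
By Theorem \ref{thm:pieces}, $m_x(\bP_w)$ vanishes at exactly one $w^*$, which is interior to $\Delta_k$. As $x\in\Lambda(\bP)$, we have $x=b(\bP_{w^*})=b(Q+s\bP_{w^*})$. For $w\in\partial\Delta_k$ we have $m_x(Q+s\bP_w)\ne0$, so $b(Q+s\bP_w)\ne x$. By Lemma \ref{lem:mono}, the linear homotopy from our map to $w\mapsto\varphi(x)-(w-w^*)$ avoids $\varphi(x)$ on $\partial\Delta_k$. The degree is therefore $(-1)^k$. \qed
\end{proof}

For $R\in\cM\cup\{0\}$, consider the continuous map $b_R:\cM\to M$, $Q\mapsto b(R+Q)$. Call $Q$ \emph{$R$-generic} if it has full support and lies on the boundary of none of the closed sets $b_R^{-1}(A)$, where $A$ is a piece. By Baire's theorem, these measures form a dense $G_\delta$ set.

\begin{lemma}\label{lem:generic}
Let $Q$ be $R$-generic, $x=b_R(Q)$ and $k=\rk x$. Then $x$ lies in a piece $A$ of order $k$. Every neighborhood $\cV$ of $Q$ contains an open neighborhood $\cV'$ of $Q$ such that $b_R(\cV')$ is a local stratum of dimension $k$ and is relatively open in $A$.
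\end{lemma}

\begin{proof}
The point $x$ is balanced, so $A$ exists by Theorem \ref{thm:pieces}. Since $Q$ is generic, we may assume that $\cV$ is open and $b_R(\cV)\subset A$. If $k=0$, then $A=\{x\}$ and we are done. Otherwise choose $s>0$ with $Q+s\bP_w\in\cV$ for all $w$. By Lemma \ref{lem:open}, applied to $R+Q$, the set $\varphi(b_R(\cV))$ contains an open ball $O$ around $\varphi(x)$. Put $\cV'=\cV\cap(\varphi\circ b_R)^{-1}(O)$. As $\varphi$ is a bi-Lipschitz embedding of $A$, the set $b_R(\cV')$ equals $A\cap\varphi^{-1}(O)$ and is bi-Lipschitz homeomorphic to $O$. \qed
\end{proof}

\section{Classification of the Sticky Sets}

We use the three notions of \cite{types}, with an arbitrary set in place of a BHV stratum.

\begin{definition}
Let $S\subset M$. A distribution $P\in\wst$ is, on $S$,
\begin{description}
\item[Wasserstein sticky] if $b$ maps a neighborhood of $P$ in $\wst$ into $S$,
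\item[perturbation sticky] if for each $Q\in\wst$ we have $b((1-t)P+tQ)\in S$ for all sufficiently small $t>0$,
\item[sample sticky] if, almost surely, the mean of the first $n$ terms of an i.i.d.\ sequence with law $P$ lies in $S$ for all large $n$.
\end{description}
\end{definition}

The first property implies the second, since $W_1(P,(1-t)P+tQ)\le tW_1(P,Q)$. It implies the third, since empirical measures converge almost surely in $W_1$. Below, $\dim$ is the topological dimension, with $\dim\emptyset=-1$.

\begin{theorem}\label{thm:main}
Let $M$ be a separable Hadamard space of finite dimension. For a closed set $S\subset M$, the following are equivalent.
\begin{enumerate}
\item Some distribution is Wasserstein sticky on $S$.
\item Some distribution is perturbation sticky on $S$.
\item $S$ contains a local stratum.
\item $\dim(S\cap M_k)=k$ for some $k\ge0$.
\end{enumerate}
\end{theorem}

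\begin{proof}
``$1\implies2$'' was noted above.

``$2\implies3$'': Let $P$ be perturbation sticky on $S$. The closed sets
$$\{Q\in\cM:b(P+tQ)\in S\mbox{ for all }0<t\le1/n\},\qquad n\in\NN,$$
cover $\cM$. By Baire's theorem one of them has an interior point. Rescaling by $1/n$ gives a nonempty open set $\cV\subset\cM$ with $b_P(\cV)\subset S$. It contains a $P$-generic measure, and Lemma \ref{lem:generic} provides a local stratum in $S$.

``$3\implies4$'': A local stratum of dimension $k$ in $S$ gives $\dim(S\cap M_k)\ge k$. On the other hand, $\dim M_k\le k$ by Theorem \ref{thm:pieces} and the countable sum theorem \cite[Theorem III.2]{hw}.

``$4\implies1$'': By the same two theorems, $\dim(S\cap A)=k$ for some piece $A$ of order $k$. A $k$-dimensional subset of $\RR^k$ has interior points \cite[Theorem IV.3]{hw}. So $\varphi=\varphi_\bP$ maps a compact set $B\subset S\cap A$ homeomorphically onto a closed ball, say of radius $2\epsilon$ and center $\varphi(x)$, where $x\in B$. Choose $w$ with $x=b(\bP_w)$. We show that $P=\bP_w$ is Wasserstein sticky on $B$.

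Given $Q\in\wst$, let $\pi$ be an optimal coupling of $P$ and $Q$. If $w_i>0$, let $Q_i$ be the second marginal of $\frac{\mathrm dP_i}{\mathrm dP}(y)\,\pi(\mathrm dy,\mathrm dy')$. The density is at most $1/w_i$, so $W_1(P_i,Q_i)\le W_1(P,Q)/w_i$. If $w_i=0$, let $Q_i=P_i$. Then $Q=\bQ_w$, and $\bQ\to\bP$ as $Q\to P$. Hence, for $Q$ close to $P$,
$$\bQ\in\cU,\qquad\sup_B|\varphi_\bQ-\varphi|\le\epsilon,\qquad|\varphi_\bQ(b(Q))-\varphi(x)|\le\epsilon .$$
The continuous map $\varphi(y)\mapsto\varphi(y)-\varphi_\bQ(y)+\varphi_\bQ(b(Q))$, $y\in B$, then sends the ball $\varphi(B)$ into itself. By Brouwer's fixed point theorem, some $y\in B$ has $\varphi_\bQ(y)=\varphi_\bQ(b(Q))$. Now $y\in A\subset\Lambda(\bQ)$, and also $b(Q)\in\Lambda(\bQ)$. Lemma \ref{lem:mono} gives $b(Q)=y\in B$. \qed
\end{proof}

\begin{corollary}
If $M$ is also geodesically complete, then some distribution is Wasserstein sticky on $\{x\}$ if and only if $T_x$ does not split off a line.
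\end{corollary}

\begin{remark}
The balance condition cannot be dropped: the endpoint of $[0,\infty)$ has rank $0$, but no distribution is Wasserstein sticky there. Finite dimension cannot be dropped either. The $\ell^2$-product of countably many 3-spiders is a separable, geodesically complete Hadamard cone. Its apex has rank $0$, because every direction there has several antipodes. Let $X$ be an integrable random point, and replace its $j$-th coordinate by a constant at distance $\epsilon$ from the center of the spider. For large $j$ this changes the law by at most $2\epsilon$ in $W_1$, and the new mean is not the apex.
\end{remark}

Theorem \ref{thm:main} says where stickiness is possible. The next result shows that a typical distribution is exactly as sticky as the tangent cone at its mean allows.

\begin{theorem}\label{thm:generic}
Let $M$ be a separable Hadamard space of finite dimension. For all $P$ in a dense $G_\delta$ subset of $\wst$, the following hold with $\mu=b(P)$ and $k=\rk\mu$.
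\begin{enumerate}
\item The map $b$ sends an open neighborhood of $P$ onto a local stratum $B$ of dimension $k$. Thus $P$ is Wasserstein, perturbation and sample sticky on $B$.
\item Every set on which $P$ is Wasserstein sticky contains a neighborhood of $\mu$ in $B$.
\item There is $\kappa>0$ with $\nabla_\sigma F_P(\mu)\ge\kappa$ for all $\sigma\in\Sigma_\mu^\perp$.
\end{enumerate}
In particular, the distributions that are Wasserstein sticky on some local stratum form an open and dense set.
\end{theorem}

\begin{proof}
Being $0$-generic is invariant under rescaling, so the $0$-generic distributions form a dense $G_\delta$ subset of $\wst$. Let $P$ be one of them. Claims 1 and 2 follow from Lemma \ref{lem:generic}, which also provides a piece $A\ni\mu$ of order $k$.

For claim 3, let $\cV\subset\cM$ consist of all positive multiples of the members of a small open $W_1$-ball around $P$. Then $\cV$ is open and convex, and $b(\cV)\subset A$. We first show that
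\begin{align}\label{eq:fibre}
Q\in\cV\mbox{ and }m_\mu(Q)=0\quad\implies\quad b(Q)=\mu .
\end{align}
This is clear if $k=0$, since then $A=\{\mu\}$. Otherwise put $Q_t=(1-t)P+tQ$, and let $s>0$ be so small that $Q_t+s\bP_w\in\cV$ for all $t\in[0,1]$ and $w\in\Delta_k$. For $w\in\partial\Delta_k$ we have $m_\mu(Q_t+s\bP_w)\ne0$. The mean of this measure therefore lies in $A\setminus\{\mu\}$, where $\varphi\ne\varphi(\mu)$. So the Brouwer degree of $w\mapsto\varphi(b(Q_t+s\bP_w))$ at $\varphi(\mu)$ does not depend on $t$, and it is nonzero by Lemma \ref{lem:open}. Since $\varphi$ is injective on $A$, we get $b(Q+s\bP_w)=\mu$ for some $w$. Letting $s\to0$ proves (\ref{eq:fibre}).

Now take $f$ from Proposition \ref{prop:degree} with $a=0$. For small $\kappa>0$, the measure $Q=(1-\kappa f)P$ lies in $\cV$ and has $m_\mu(Q)=0$. Hence $b(Q)=\mu$, and
$$\nabla_\sigma F_P(\mu)=\nabla_\sigma F_Q(\mu)+\kappa\nabla_\sigma F_{fP}(\mu)\ge\kappa$$
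for all $\sigma\in\Sigma_\mu^\perp$. \qed
\end{proof}

The theorem includes the classical case in which $M$ is a smooth Riemannian manifold near $\mu$. There $B$ is open and $\Sigma_\mu^\perp$ is empty. The exceptional set contains the borderline cases, such as the partly sticky distributions of \cite{openbook,kale}.

\section{Topological Singularities Are Sticky}

Let $Z$ be the closed set of points of $M$ that have no neighborhood homeomorphic to a Euclidean space. In this section $M$ is locally compact and geodesically complete. Then closed balls are compact, every $\log_x$ is surjective, and $Z$ is nowhere dense \cite[Theorem 1.2]{ln1}.

By Theorem \ref{thm:main}, a singular set can fail to be sticky only by being too thin, as a Cantor set of points of rank one would be. We show that $Z$ is never too thin. We need the following facts. Recall that a locally compact, separable metric space of finite dimension is a \emph{homology $n$-manifold} if its integral local homology at each point is that of $\RR^n$.

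\begin{theorem}[Theorems 1.1, 1.2, 2.4 and Lemmas 3.1, 3.5 in \cite{ln2}]\label{thm:ln}
Let $X$ be a connected homology $n$-manifold with an upper curvature bound. Then all its spaces of directions have the homology of $\mathbb S^{n-1}$. Its set of non-manifold points is locally finite, and empty if $n\le2$. At a manifold point, the space of directions is homotopy equivalent to $\mathbb S^{n-1}$. If all spaces of directions have this homotopy type, then $X$ is a manifold.
\end{theorem}

In the next two statements, $x_0$ is a point of rank $k\ge1$ in a piece of order $k$, and $\varphi$ is the map of that piece. The first shows that $\varphi$ behaves like the strainer maps of \cite{ln1}, by the iteration commonly used for those maps.

\begin{lemma}\label{lem:retract}
There are $\alpha>0$ and a continuous map $r$ from a neighborhood of $(x_0,\varphi(x_0))$ in $M\times\RR^k$ to $M$ such that
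$$\varphi(r(p,t))=t,\qquad d(p,r(p,t))\le\alpha|t-\varphi(p)| .$$
\end{lemma}

\begin{proof}
The derivative of $\varphi$ at $x_0$ along $l\in L_{x_0}$ has components $-\ip l{m_{x_0}(P_i)-m_{x_0}(P_0)}$. By Theorem \ref{thm:pieces}, this is a linear isomorphism $L_{x_0}\to\RR^k$. Let $l_i$ be the preimage of the $i$-th unit vector $e_i$, and choose $z_i^\pm\in M$ with $\log_{x_0}z_i^\pm=\pm l_i$.

Let $Q\in\wst$ and put $u(p,z)=\nabla_{\log_pz}F_Q(p)$. We claim that $u(\cdot,z)$ is continuous at $x_0$ for $z=z_i^\pm$. As an infimum of difference quotients, $u$ is jointly upper semicontinuous. Let $p_n\to x_0$, and choose $z_n$ such that $p_n$ is the midpoint of $z$ and $z_n$. By convexity, $u(p_n,z)\ge-u(p_n,z_n)$. For every accumulation point $z'$ of the bounded sequence $(z_n)$, the point $x_0$ is the midpoint of $z$ and $z'$. Since $\log_{x_0}z\in L_{x_0}$, this forces $\log_{x_0}z'=-\log_{x_0}z$, and so $u(x_0,z')=-u(x_0,z)$. Upper semicontinuity now gives $\liminf u(p_n,z)\ge u(x_0,z)$, which proves the claim.

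The flow $(p,s)\mapsto\gamma_{p,z}(1-e^{-s})$ has velocity $\log_yz$ at the point $y$. By the claim, near $x_0$ the right derivative of $\varphi$ along the flow towards $z_i^\pm$ is within $1/(2k)$ of $\pm e_i$. For small $t\in\RR^k$, define $\Psi(p,t)$ by starting at $p$ and following, for $i=1,\dots,k$ in turn, the flow towards $z_i^{\operatorname{sign}t_i}$ for time $|t_i|$. Then $\Psi$ is continuous, and for some $\alpha>0$ and all $(p,t)$ near $(x_0,0)$,
$$d(p,\Psi(p,t))\le\tfrac\alpha2|t|,\qquad|\varphi(\Psi(p,t))-\varphi(p)-t|\le\tfrac12|t| .$$
For $(p,t)$ near $(x_0,\varphi(x_0))$, put $p_0=p$ and $p_{n+1}=\Psi(p_n,t-\varphi(p_n))$. The error $|t-\varphi(p_n)|$ is at least halved in each step. So $p_n$ converges uniformly, and its limit $r(p,t)$ has the stated properties. \qed
\end{proof}

\begin{proposition}\label{prop:manifold}
If $\varphi(Z\cap D)$ has empty interior for some closed ball $D$ of positive radius around $x_0$, then $x_0\notin Z$.
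\end{proposition}

\begin{proof}
Call $t'\in\RR^k$ \emph{good} if $t'\notin\varphi(Z\cap D)$. Good values are dense. We compute the local homology near $x_0$ by comparison with good fibers of $\varphi$, along the lines of Begle's theorem on limits of homology manifolds \cite{begle}.

Put $\Theta=1+\alpha\Lip\varphi$. Two points $p,p'$ near $x_0$ in the same fiber are joined within that fiber by the \emph{fiber path} $s\mapsto r(\gamma_{p,p'}(s),\varphi(p))$. It depends continuously on $(p,p')$ and stays within distance $\Theta\,d(p,p')$ of $p$.

Fix $\rho_0>0$ so small that all constructions below stay in $D$ and in the domain of $r$. Let $x$ be near $x_0$ and $t=\varphi(x)$. For $t'$ near $t$, define
$$K(t',\rho)=\{p:\varphi(p)=t',\ d(p,x)\le\rho\},\qquad H(t',\rho)=H_*\big(M,M\setminus K(t',\rho)\big).$$
Decreasing $\rho$ induces \emph{restriction} maps between these graded groups.

\emph{Step 1: transfer between fibers.} Let $\eta=\alpha|t'-t|$. The map $\tau(p)=r(p,\varphi(p)+t'-t)$ moves points by at most $\eta$, and $\tau^{-1}(K(t',\rho-\eta))\subset K(t,\rho)$. By excision, it induces a \emph{transfer} map $H(t,\rho)\to H(t',\rho-\eta)$ that commutes with restrictions. Define $\tau'$ and its transfer with $t$ and $t'$ exchanged.

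The composition $\tau'\circ\tau$ preserves $\varphi$ and moves points by at most $2\eta$. Fiber paths give a homotopy from the inclusion to $\tau'\circ\tau$ that preserves $\varphi$ and moves points by at most $2\Theta\eta$. So transferring from $H(t,\rho)$ to $t'$ and back agrees with restriction, once we restrict to a radius at most $\rho-2\Theta\eta$. The same holds starting from $t'$.

\emph{Step 2: good fibers.} For $\rho\ge\eta$, the set $K(t',\rho)$ contains $r(x,t')$, and fiber paths contract it to this point within $K(t',3\Theta\rho)$. Let $t'$ be good. Then the compact set $K(t',2\rho_0)$ is null-homotopic in $M\setminus Z$. It therefore lies in one component of $M\setminus Z$, a manifold of some dimension $n$, and has an orientable neighborhood.

For compact $K\subset K(t',2\rho_0)$, duality \cite[Theorem VI.8.3]{bredon} gives natural isomorphisms $H_i(M,M\setminus K)\cong\check H^{n-i}(K)$. Let $\omega\in H(t',2\rho_0)$ be the class of degree $n$ that corresponds to $1\in\check H^0$. A null-homotopic inclusion has image $\ZZ\cdot1$ in \v Cech cohomology. So for $\rho\ge\eta$ with $3\Theta\rho\le2\rho_0$, the image of $H(t',3\Theta\rho)\to H(t',\rho)$ is infinite cyclic and generated by the restriction of $\omega$.

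\emph{Step 3: local homology.} Let $0<\rho\le\rho_0/(7\Theta)$, and take any good $t'$ with $\eta\le\rho/2$. Let $\xi\in H(t,\rho_0)$ be obtained from $\omega$ by transfer and restriction. By Step 1, the restriction $H(t,7\Theta\rho)\to H(t,\rho)$ factors as
$$H(t,7\Theta\rho)\to H(t',6\Theta\rho)\to H(t',2\rho)\to H(t,\rho).$$
By Step 2, its image $I(\rho)$ consists of multiples of the restriction of $\xi$. This restriction itself lies in $I(\rho)$. It has infinite order, because transferring it to $H(t',\rho/2)$ gives the restriction of $\omega$. Hence $I(\rho)\cong\ZZ$, concentrated in degree $n$, and $I(\rho)$ is also the image of $H(t,\rho_0)$.

The restrictions between the groups $I(\rho)$ are therefore surjective, and thus bijective. The open sets $M\setminus K(t,\rho)$ increase to $M\setminus\{x\}$ as $\rho\to0$, so
$$H_*(M,M\setminus\{x\})=\varinjlim H(t,\rho)=\varinjlim I(\rho)\cong\ZZ .$$
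This group is concentrated in one degree $n(x)$. For every good $t'$ close enough to $\varphi(x)$, this degree is the dimension of $M\setminus Z$ along $K(t',2\rho_0)$. If $x$ is close to $x_0$, one such $t'$ serves for both points, and the two sets $K(t',2\rho_0)$ share the point $r(x,t')$. Hence $n(x)=n(x_0)=:n$, and a small open ball around $x_0$ is a homology $n$-manifold.

\emph{Step 4: conclusion.} By Theorem \ref{thm:ln}, we may assume that $n\ge3$ and that all points of this ball other than $x_0$ are manifold points. The space $\Sigma_{x_0}$ has the homology of $\mathbb S^{n-1}$, and it is a suspension because $k\ge1$. As its reduced homology vanishes in degrees $0$ and $1$, it is the suspension of a nonempty path-connected space, and so it is simply connected. It has the homotopy type of a simplicial complex \cite[Section 2.2]{ln2}. By the theorems of Hurewicz and Whitehead, it is homotopy equivalent to $\mathbb S^{n-1}$. Theorem \ref{thm:ln} now shows that the ball is a manifold. \qed
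\end{proof}

\begin{theorem}\label{thm:top}
Let $M$ be a locally compact, geodesically complete Hadamard space of finite dimension, and let $Z$ be its set of non-manifold points. For every open set $W$ that meets $Z$, some distribution is Wasserstein sticky on a compact subset of $Z\cap W$. In particular, if no distribution is Wasserstein sticky on a nowhere dense set, then $M$ is a topological manifold.
\end{theorem}

\begin{proof}
For each piece $A$, the boundary of $A\cap Z$ relative to $Z$ is nowhere dense in $Z$. By Baire's theorem, some $x_0\in Z\cap W$ lies on none of these boundaries. All points are balanced, so $x_0$ lies in a piece $A$ of order $k=\rk x_0$. By the choice of $x_0$, there is a closed ball $D\subset W$ of positive radius around $x_0$ with $Z\cap D\subset A$.

The set $\varphi(Z\cap D)$ has nonempty interior in $\RR^k$. This is trivial for $k=0$, and it follows from Proposition \ref{prop:manifold} for $k\ge1$. By Theorem \ref{thm:pieces}, $Z\cap D$ contains a local stratum. Now apply Theorem \ref{thm:main} to $S=Z\cap D$. \qed
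\end{proof}

The converse of the last assertion fails. The cones of \cite{kale} are homeomorphic to the plane, but their apex has rank $0$.

\section{Application: Sample Means Reach Every Stratum}

Stickiness of $P$ concerns the stratum through $b(P)$. At a fixed large sample size, however, all strata receive positive probability, wherever the population mean lies. This contrasts with the behavior on Riemannian manifolds studied in \cite{gjs}. Let $\cH^k$ denote $k$-dimensional Hausdorff measure. For $y\in M^n$, write $\bar y=b(\frac1n\sum_i\delta_{y_i})$.

\begin{theorem}\label{thm:sample}
Let $M$ be a separable, geodesically complete Hadamard space of finite dimension $q$. Let $P\in\wst$ have full support and the same null sets as $\cH^q$. If $S$ is a Borel set with $\cH^k(S\cap M_k)>0$ for some $k$, then
$$P^{\otimes n}\{y\in M^n:\bar y\in S\}>0\quad\mbox{for all sufficiently large }n .$$
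\end{theorem}

\begin{proof}
We have $M=M_q$. By Theorem \ref{thm:pieces}, $M$ is a countable union of compact sets that embed bi-Lipschitz into $\RR^q$. On a product of $n$ such sets, the null sets of both $P^{\otimes n}$ and $\cH^{qn}$ correspond to Lebesgue null sets. Hence Lipschitz maps $M^n\to M^n$ send $P^{\otimes n}$-null sets to null sets.

Again by Theorem \ref{thm:pieces}, some piece $A$ of order $k$ has $\cH^k(S\cap A)>0$. For every $\bQ\in\cU$, the image of the Lipschitz map $w\mapsto b(\bQ_w)$ contains $S\cap A$. So $\{w\in\Delta_k:b(\bQ_w)\in S\}$ has positive $\cH^k$-measure.

Split $\{1,\dots,n\}$ into $k+1$ blocks whose sizes differ by at most one. For $y\in M^n$, let $\bQ(y)$ be the tuple of empirical measures of the blocks. For large $n$, the open set $\{y:\bQ(y)\in\cU\}$ is nonempty, so it has positive probability. By Fubini's theorem, there is an interior point $w$ of $\Delta_k$ for which
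$$Y=\{y\in M^n:b(\bQ(y)_w)\in S\}$$
has positive probability. Write $\bQ(y)_w=\sum_ip_i\delta_{y_i}$, where the weights $p_i>0$ do not depend on $y$.

It remains to make the weights equal. Put $t_i=\min_jp_j/p_i\in(0,1]$ and
$$\Phi:M^n\to M^n,\qquad\Phi(z)=\big(\gamma_{\bar z,z_i}(t_i)\big)_{i=1}^n .$$
This map is Lipschitz, by (\ref{eq:lip}) and the convexity of the metric. Let $y\in Y$ and $x=b(\sum_ip_i\delta_{y_i})$. Extend geodesics to find $z_i$ with $\gamma_{x,z_i}(t_i)=y_i$. Then $\log_xz_i=t_i^{-1}\log_xy_i$. By (\ref{eq:der}), the Fr\'echet functions of $\sum_i\delta_{z_i}$ and $\sum_ip_i\delta_{y_i}$ have the same directional derivatives at $x$, up to a positive factor. So $\bar z=x\in S$ and $\Phi(z)=y$. The image of $\{z:\bar z\in S\}$ under $\Phi$ thus contains $Y$, and $\{z:\bar z\in S\}$ cannot be a null set. \qed
\end{proof}

\end{document}
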